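# Noise Induced Ignition: From Rare Escapes to Sustained Spiking in Weakly Coupled Excitable Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the noise intensity at which an infinite ensemble of globally coupled FitzHugh–Nagumo units, started at rest, begins to spike collectively. Noise acts on the slow variables. We treat the limit in which the distance $\delta$ to the Hopf point tends to zero, the coupling $\gamma$ is of order $\delta$, and the ratio of timescales obeys $\epsilon\le\delta^{100}$. Without any closure hypothesis, we prove that the onset is sharp and lies at
$$T_c=\frac{(\delta+\gamma/2)^3}{3\ln(1/\delta)}.$$
At intensity $\lambda T_c$ with fixed $\lambda<1$, the mean field stays near rest forever. With fixed $\lambda>1$, it produces full, nearly periodic spikes forever. We also prove that the cumulant closure of any fixed order stays near rest up to intensities of order $\delta^3$. Every such closure therefore misplaces the onset by a diverging factor.

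**A large population of noisy excitable units is often described by its means and variances. Simulations show that collective spiking can begin at much weaker noise than this description predicts. We explain the discrepancy for weakly coupled, highly excitable units with widely separated timescales. A vanishing fraction of the units, drawn from the tail of the distribution, fires first and ignites all the others. The resulting spike restores the synchrony needed for the next one. The onset is thus set by an escape probability, which a fixed number of cumulants does not resolve.**

## I. Introduction

Noise can make an excitable unit fire almost periodically [1,2], and can give a rhythm to a population whose members have none. Zaks, Sailer, Schimansky-Geier and Neiman [3] studied the second effect for globally coupled FitzHugh–Nagumo units, both by simulation and through a Gaussian closure. The two methods gave similar sequences of regimes but disagreed quantitatively at weak coupling. In their main example, the ensemble began to spike at noise intensity $2.76\times10^{-4}$, and the closure near $1.59\times10^{-3}$. What is the true threshold, and would more cumulants recover it?

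Noise-induced collective oscillations have been proved for several mean-field models [4–6]. For FitzHugh–Nagumo units, the closest theorems are those of Luçon and Poquet [7,8]. They construct stable periodic solutions when coupling and noise dominate the local dynamics. The law is then nearly Gaussian, and a Gaussian reduction governs the oscillations. For small coupling with the other parameters fixed, Mischler, Quiñinao and Touboul [9] prove stability of a stationary state. These works include noise in the voltage equation.

A non-Gaussian mechanism has been described heuristically and numerically. Tessone et al. [10] attribute collective firing to units that cross the threshold and pull the rest along. Touboul, Piette, Venance and Ermentrout [11] analyze this chain reaction and point out that the Gaussian approximation misses it. Related avalanches occur in integrate-and-fire models [12]. We use this picture, together with the two-branch reduction of a single unit [13] and the matching of an escape time to a deterministic timescale [14].

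In this paper we prove that the mechanism gives a sharp, explicit threshold for the model of [3], in the limit stated in the abstract. Section II states the theorem and analyzes one unit. Section III treats the ensemble. The main difficulty there is that noise keeps removing units from the synchronized group, and we must show that they return fast enough for spiking to last forever. Section IV proves that no closure of fixed order detects the transition.

## II. Langevin approach: the threshold and the single unit

### A. Governing equations and main result

A unit of the infinite ensemble obeys
$$\epsilon\dot x=x-\frac{x^3}{3}-y+\gamma(m-x),\qquad dy=(x+a)\,dt-\sqrt{2T}\,dW,\qquad m=\mathbb Ex,\tag{1}$$
where $W$ is a Brownian motion. We start at rest: $x(0)=-a$, $y(0)=a^3/3-a$. The drift is polynomial, one-sided Lipschitz, and Lipschitz in $m$. Hence (1) has a unique strong solution, with finite moments of all orders [15].

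We consider the limit
$$\delta=a-1\downarrow0,\qquad \gamma/\delta\to\kappa\in(0,\infty),\qquad 0<\epsilon\le\delta^{100}.\tag{2}$$
The limiting spike has the shape
$$x^0(\varphi)=\begin{cases}1+\sqrt{1-2\varphi},&0\le\varphi<1/2,\\ 1-\sqrt{10-2\varphi},&1/2\le\varphi\le3.\end{cases}$$

**Theorem 1.** *Assume (2), start (1) at rest, and let $T/T_c\to\lambda\in(0,\infty)$.*

*(a) If $\lambda<1$, then $\sup_{t\ge0}\mathbb E|x(t)+a|\to0$.*

*(b) If $\lambda>1$, there is an infinite sequence of deterministic times $t_1<t_2<\cdots$ such that*
$$t_1\to0,\qquad \sup_n|t_{n+1}-t_n-3|\to0,\qquad \sup_n\mathbb E|x(t_n+\varphi)-x^0(\varphi)|\to0,$$
*the last locally uniformly in $\varphi\in(0,3)\setminus\{1/2\}$.*

Put $q=\sqrt{1-\gamma}$ and measure $x,y,t$ in units of $q,q^3,q^2$. This replaces $\epsilon,\gamma,T$ by $\epsilon/q^4,\gamma/q^2,T/q^4$, and we keep the old names. Since $q\to1$, it suffices to prove the theorem in the new units. With
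$$\rho=a/q-1,\qquad z=\gamma m-y,\qquad F(x)=x^3/3-x,\qquad B=\sqrt{2T}\,W,$$
the equations become
$$\epsilon\dot x=z-F(x),\qquad dz=-(x+1+\rho)\,dt+\gamma\,dm+dB.\tag{3}$$
Here $\rho\sim\delta+\gamma/2$ and $\epsilon\le\rho^{100}$. Writing $L=\ln(1/\rho)$ and $\theta=T/\rho^3$, we have
$$\gamma/\rho\to k=\frac{2\kappa}{2+\kappa}\in(0,2),\qquad e^{-1/(3\theta)}=\rho^{1/\lambda+o(1)}.$$
We extend all processes to $t<0$ by their initial values. Constants $c,C$ are independent of $\rho$ and $\epsilon$, and all error terms are uniform in time.

Let $\zeta=2/3-z$ be the distance to the left fold of $F$. Define $S(\zeta)\ge0$ by $S^2+S^3/3=\zeta_+$. The attracting branches are
$$x=-1-S(\zeta),\qquad x=1+S(z+2/3).$$
The function $R=2S+S^2/2$ satisfies $R'(\zeta)=1/S$ for $\zeta>0$. Along the lower part of $x^0$ it equals the remaining time $3-\varphi$.

The value of $T_c$ can now be anticipated. Near rest, $\zeta$ has drift $\rho-\sqrt\zeta$, so the barrier to the fold is $\rho^3/3$. Within one relaxation time $\rho$, a fraction $\rho^{1/\lambda}$ escapes. This shifts every other unit by about $\gamma\rho^{1/\lambda}$, which exceeds the resting distance $\rho^2$ precisely when $\lambda>1$.

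### B. Fast variable: reduction to two branches

A unit starts in the *lower state*. It *fires* when $x$ reaches $1$, and is then in the *upper state* until $x$ reaches $-1$, when it *resets*. Firings and resets are *switches*. An *attempt* is a time at which the unit is in the lower state with $\zeta\le0$.

Put $\Delta=\epsilon^{3/5}$ and
$$\omega(t)=\gamma\operatorname*{osc}_{[t-3\Delta,\,t+3\Delta]}m+\rho^{10}.$$
Let $I$ be an interval of length 30 centered at the time under discussion. A unit is *regular* if on $I$:

- $|z|\le0.9$ and $|x|\le3$;
- $|B_t-B_s|\le0.05+|t-s|/4$;
- $|y_t-y_s|\le\rho^{10}$ whenever $|t-s|\le6\Delta$;
- $x$ never stays in $[-1,1]$ for a time $\Delta$.

**Lemma 1.** *We have $|m|\le3$ at all times, and each moment of $x$ and $y$ is uniformly bounded. A unit is irregular with probability at most $\exp(-\rho^{-2})$. Moreover, $\int_I\omega\,dt\le C\rho^{10}$.*

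*Proof.* Suppose $|m|\le3$ up to some time. While $y\ge0.8$, we have $\epsilon\dot x\le-c(1+|x|^3)$ for $x\ge-2$. Thus $\int(x+2)_+dt\le C\epsilon$ over such an interval, and up to this error $y$ has drift at most $-1+\rho$. Similarly, it has drift at least $3$ while $y\le-0.8$. Therefore
$$|y_t|\le0.81+\Xi_t,\qquad \Xi_t=\sup_{s\le t}\big(|B_t-B_s|-(t-s)/4\big).$$
Gaussian estimates give $\mathbb P(\sup_I\Xi>u)\le Ce^{-cu/T}$ for $u\ge0.05$. The fast equation gives $|F(x_t)|\le1+\max_{[t-1,t]}|z|$. Hence $\mathbb E|x_t|\le2.5$, and by continuity $|m|\le3$ forever. The moment bounds and the first two regularity conditions follow. Given these, the third fails with probability at most $C\Delta^{-1}\exp(-c\Delta^{-2/3})$.

For the fourth, take an interval $[s,s+\Delta']$ with $\Delta'=\epsilon^{13/20}$. Condition on the past and on the bridge of $B$, leaving only its total increment $G$ random. Suppose two values $G_2>G_1+2\Delta'$ both keep $x$ in $[-1,1]$. Then
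$$z_2(t)-z_1(t)\ge\big((G_2-G_1)/\Delta'-2\big)(t-s).$$
Since $F$ decreases on $[-1,1]$, we get $\epsilon(x_2-x_1)\ge\int(z_2-z_1)\,dt$, and so $G_2-G_1\le2\Delta'+4\epsilon/\Delta'$. The conditional probability of staying is therefore at most $C\epsilon^{1/40}T^{-1/2}\le1/2$. Iteration and a union bound give the failure probability $C\epsilon^{-1}2^{-\epsilon^{-1/20}}$.

Finally,
$$\frac d{dt}\Big(\mathbb E\big[\tfrac{x^4}{12}-\tfrac{x^2}2+xy\big]-\tfrac\gamma2m^2\Big)=-\epsilon\,\mathbb E\dot x^2+\mathbb E[x(x+1+\rho)].$$
Thus $\int\dot m^2dt\le C/\epsilon$ on intervals of bounded length. The oscillation term in $\omega$ then has integral at most $C\Delta\epsilon^{-1/2}\le C\rho^{10}$. ∎

Irregular units contribute negligibly to $m$. All pathwise statements below concern regular units. We call a time *good* if $\omega(t)\le\rho^4$. Good times form a closed deterministic set whose complement in $I$ has measure $O(\rho^6)$. At every time, $\omega=O(\rho)$.

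**Lemma 2.** *The following statements hold, as do their mirror images under $(x,z)\mapsto(-x,-z)$ for the upper state and resets.*

*(i) In the lower state, $\zeta\ge-2\omega$. At a firing, $|\zeta|\le2\omega$, and an attempt occurred during the preceding time $\Delta$.*

*(ii) If the unit is in the lower state without attempts on $[t-2\Delta,t]$, then $x_t=-1-S(\zeta')$, with $\zeta'$ within $\rho^{10}$ of the range of $\zeta$ on $[t-\Delta,t]$.*

*(iii) If it is in the lower state with no switch within $2\Delta$ of $t$, then $|x_t+1+S(\zeta_t)|\le C\sqrt{\omega(t)}$.*

*Proof.* Within $3\Delta$ of $t$, the variable $z$ oscillates by at most $\omega(t)$. A level $X$ can be crossed upward only when $z\ge F(X)$, and downward only when $z\le F(X)$. Motion at speed $\rho^{10}/\epsilon$ crosses $[-3,3]$ in time $o(\Delta)$.

If $\zeta_t<-2\omega(t)$, these facts force $x\ge2$ on $[t-\Delta/2,t]$. The last passage through $-1$ before a firing is an attempt, and by regularity it occurs at most $\Delta$ earlier. This proves (i).

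In (ii), regularity gives $x<-1$ at some time in $[t-2\Delta,t-\Delta]$, and $x$ cannot return to $-1$. Since $F$ increases there, $F(x)$ enters the stated neighborhood of the range of $z$ and cannot leave it.

If (ii) applies, (iii) follows because $S$ is $\frac12$-Hölder. Otherwise $|\zeta|\le C\omega(t)$ throughout the window. Then $\epsilon\dot x\ge\omega(t)$ whenever $x\le1$ and $|x+1|\ge C\sqrt{\omega(t)}$. This excludes $x_t<-1-C\sqrt\omega$. It also excludes $x_t>-1+C\sqrt\omega$, which would force a firing within $\Delta$. ∎

By (i), (3) and regularity, switches are at least $1/4$ apart, and every attempt is preceded by a time $1/4$ in the lower state. Integrating (iii) gives, in the lower state,
$$d\zeta=(\rho-S(\zeta))\,dt-\gamma\,dm-dB+dQ,\tag{4}$$
where $Q$ has total variation $O(\rho^5)$. In the upper state the corresponding drift of $z$ is $-2-\rho-S(z+2/3)$. In particular, a stay in that state lasts less than $1$.

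### C. Slow variable: from one firing to the next

Fix a small constant $c_0$. Let $N_\ell$ be the event that
$$|B_t-B_s|\le c_0(\ell^2+\ell|t-s|)$$
throughout the bounded interval considered. Dividing it into pieces of length $\ell$ shows that $N_\ell$ fails with probability at most
$$p(\ell)=C\ell^{-1}e^{-c\ell^3/T}.$$
Fix a large $C_1$ with $p(C_1\rho)\le\rho^3$. Note also that $p(\rho^{0.6})\le\exp(-\rho^{-1.1})$.

**Lemma 3 (return to the fold).** *Let $C_1\rho\le\ell\le\rho^{1/3}$ and $\gamma h\le\ell^2$. Suppose that on an interval starting at $s_0$ the unit is in the lower state, $N_\ell$ holds, and $|m(t)-m(s)|\le|t-s|+h$. Then on that interval*
$$R(\zeta_t)\le\big(R(\zeta_{s_0})-0.99(t-s_0)\big)_++C\ell.$$

*Proof.* We use only the following consequence of (4): the increment of $\zeta+\int S(\zeta)\,dt$ over $[s,t]$ is at most $3\ell^2+\ell(t-s)$. Define $Z$ by
$$R(Z_t)=\big(R(\zeta_{s_0})-0.99(t-s_0)\big)_++300\ell.$$
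Then $S(Z)\ge100\ell$ and $\dot Z\ge-0.99S(Z)$. Over an interval where $\zeta\ge Z$, the difference $\zeta-Z$ therefore grows by at most $3\ell^2$. Hence $\zeta\le Z+3\ell^2$. ∎

**Lemma 4 (one spike).** *Let the stopping time $f$ be a firing, and let $\rho L^2\le\ell\le\rho^{1/2}$. Let $\bar t$ be deterministic, and suppose $|m(t)-m(s)|\le|t-s|+\ell L$ on a deterministic interval containing $[f+2,\bar t]$. Given the past at $f$, there is an event of probability at most $p(\ell)$ outside which the following holds. For $t\le\bar t$ and age $\varphi=t-f\in(0,3-\ell]$, a regular unit makes no attempt, and*
$$\begin{aligned}|z_t-F(x^0(\varphi))|&\le\ell,\\ |R(\zeta_t)-(3-\varphi)|&\le\ell/2&&\text{if }\varphi\ge2,\\ |x_t-x^0(\varphi)|&\le C\ell\,|\varphi-\tfrac12|^{-1/2}&&\text{if }\varphi\ge2\Delta,\ |\varphi-\tfrac12|\ge\ell.\end{aligned}$$

*Proof.* Assume $N_\ell$ after $f$. Up to age 2, the perturbations $\gamma m$, $B$, $\rho t$ and $Q$ vary by $O(c_0\ell)$. On each branch the drift is nonincreasing in $z$, so $z-F(x^0)=O(c_0\ell)$ during the upper passage. The drift there is at most $-2$, so Lemma 2(i) places the reset at age $1/2+O(c_0\ell)$. The same comparison then applies on the lower branch. For small $c_0$, these errors are below $\ell/100$.

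After age 2, choose a deterministic 1-Lipschitz function $\tilde m$ with $|m-\tilde m|\le\ell L$, and put $\tilde\zeta=\zeta+\gamma(m-\tilde m)=\zeta+o(\ell^2)$. Until $|R(\tilde\zeta)-(3-\varphi)|$ reaches $\ell/4$, we have $S=S(\tilde\zeta)\asymp3-\varphi$. Itô's formula gives
$$dR(\tilde\zeta)=-dt+O\Big(\frac\rho S+\frac{\gamma\ell L}{S^2}+\frac T{S^3}\Big)dt+\frac{dQ-dB}{S}.$$
The finite-variation errors total $O(\rho L+T/\ell^2+\rho^5/\ell)=o(\ell)$. The martingale has quadratic variation $O(T/\ell)$, so it exceeds $\ell/10$ in modulus with probability at most $2e^{-c\ell^3/T}$. Otherwise the level $\ell/4$ is never reached. Lemma 2(ii) now gives the estimate for $x$. ∎

Near rest we use $\xi=\zeta/\rho^2$ and $\tau=t/\rho$. The rescaled noise $b=B/\rho^2$ has variance $2\theta$ per unit time. The relevant equation is
$$d\xi=(1-\sqrt{\xi_+})\,d\tau-db+dg,\tag{5}$$
where $g$ is a continuous perturbation.

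**Lemma 5 (escape).** *Fix $\alpha\in(0,1)$ and $C_2>1$. Each statement holds for suitable $K,\eta>0$ and all small $\theta$, simultaneously for all $|g|\le\eta$.*

*(a) Outside an event of probability at most $e^{-(1-\alpha)/(3\theta)}$, every supersolution of (5) with $\xi(0)\ge-\eta$ is positive on $[K,K+1]$. This remains true if the noise is switched on later.*

*(b) On an event of probability at least $e^{-(1+\alpha)/(3\theta)}$, every subsolution with $\xi(0)\le C_2$ has $\xi(K)\le-\eta$.*

*Proof.* The drift is nonincreasing. Thus comparison holds, and changing the initial value and the forcing by $\eta$ changes a solution by at most $3\eta$. It suffices to treat $g=0$ with a small margin $r>0$.

By Schilder's theorem [16], $b$ satisfies the large deviation principle in the uniform norm, with speed $1/\theta$ and action $\frac14\int\dot b^2$. Let $U'=\sqrt{\xi_+}-1$, so that $U(0)-U(1)=1/3$ and $\dot b^2=(\dot\xi+U')^2\ge4\dot\xi U'$.

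For (a), start at $0$ and consider the closed event $\min_{[K,K+1]}\xi\le r$. If the path reaches $1-r$ before time $K$, its action is at least $U(r)-U(1-r)$. Otherwise its drift is at least $r/2$ on $[0,K]$, and its action is at least $(Kr/2-1)^2/(4K)$. Choose $r$ small and then $K$ large. The set of paths that belong to this event after some delay is also closed and obeys the same action bound.

For (b), relax freely from $C_2$ to $1+r$, move to $1-r$ at cost $O(r^2)$, and follow $\dot\xi=U'$ to $-r$. The action is $1/3+O(r)$. Apply the lower bound to a neighborhood of this path. ∎

## III. Langevin approach: collective dynamics

### A. Weak noise: persistence of rest

We prove Theorem 1(a). Choose $\alpha>0$ and $0<\nu<1/10$ with $(1-\alpha)/\lambda>1+4\nu$. Take $K,\eta$ from Lemma 5(a), and then a sufficiently small $\eta_0>0$. Suppose there is a first time $\bar t$ at which equality is reached in
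$$|m(t)-m(s)|\le\eta_0\rho\qquad(s,t\le\bar t,\ |t-s|\le\rho).\tag{6}$$
We show that the left side is in fact $o(\rho)$.

*Firings are rare.* By (6), $\gamma m/\rho^2$ varies by $O(\eta_0(K+1))$ over $K+1$ rescaled time units. Lemma 2(i) gives $\xi\ge-C\eta_0$ at the start of such a window. Since $S(\zeta)\le\sqrt{\zeta_+}$, Lemma 5(a) applies to (4). An attempt in a given interval of length $\rho$ before $\bar t$ thus has probability at most $\rho^{1+4\nu}$.

Let $\pi(J)$ be the expected number of firings in $J$, counted on the regular event. We use the same $I$ when comparing nearby times. Then
$$\pi(J)\le2\rho^{1+4\nu}\qquad\text{for intervals }J\subset(-\infty,\bar t],\ |J|\le\rho.\tag{7}$$

*Active units.* Fix $t\le\bar t$ and put $\ell=\rho^{1-\nu}$. Discard the units that violate $N_{C_1\rho}$, that are exceptional in Lemma 4, or that make an attempt in $[t-\rho,t]$. Also discard those with a firing whose age is within $5\ell$ of $0$, $1/2$ or $3$. By (7), the discarded probability is $o(\rho)$.

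Each remaining unit is either *active*, with exactly one firing of age less than 3, or *resting*, with no firing of age at most $3+5\ell$. Active units have probability $O(\rho^{4\nu})$. With $H=(x^0+1)\mathbf 1_{[0,3]}$, Lemma 4 and (7) give
$$\mathbb E[x_t+1+\rho;\ \text{active}]=\int H(t-s)\,\pi(ds)+o(\rho).$$
Call the integral $\rho\,\Pi(t)$. Since $H$ has bounded variation, (7) shows that $\Pi$ varies by $o(1)$ over a time $\rho$.

*Resting units.* We use an elementary bound, obtained by variation of constants. If $dv=-\Lambda v\,d\tau+dg$ with $\Lambda(\tau)\ge c>0$, then
$$|v(\tau)|\le e^{-c(\tau-\tau_0)}|v(\tau_0)|+C\sum_{j\ge0}e^{-cj}\operatorname*{osc}_{[\tau-j-1,\,\tau-j]\cap[\tau_0,\tau]}g.\tag{8}$$
Put $\mu=(m+1+\rho)/\rho$ and $k'=\gamma/\rho$. Define the deterministic reference solution
$$d\bar\xi=\big(1-\sqrt{\bar\xi_+}\big)d\tau-k'd\mu,\qquad \bar\xi(0)=1,\qquad u=1-\sqrt{\bar\xi_+}.$$
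By (6), (8) and continuity, $|u|\le C\eta_0$.

A resting unit has $\xi\le C$ on $[t-\ell,t]$. Indeed, if its last firing has age at most 10, Lemma 4 gives $R\le2\ell$ at age $3-\ell$, and Lemma 3 applies from then on at scale $C_1\rho$. Otherwise Lemma 3 applies over the last nine time units. Also $\xi\ge-1$ there, by Lemma 2(i) and the absence of attempts in $[t-\rho,t]$.

We may therefore apply (8) to $\xi-\bar\xi$. Since $\ell/\rho\to\infty$ and $\theta\to0$, the supremum of $|\xi-\bar\xi|$ over $[t-\rho,t]$ tends to zero in $L^1$ on the resting event. Lemma 2(ii) yields
$$\mu(t)=u^*(t)+\Pi(t)+o(1),\tag{9}$$
where $u^*(t)$ lies in the range of $u$ on $[t-\Delta,t]$.

*Closing the estimate.* Let $\Omega_j\le\eta_0$ be the largest oscillation of $\mu$ over a time $j\Delta$ before $\bar t$. For each fixed $j$, (9) and the equation for $\bar\xi$ give
$$\Omega_j\le(k/2+C\eta_0)\,\Omega_{j+1}+o(1).$$
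Because $k<2$, iteration gives $\Omega_1=o(1)$. Hence $u^*=u+o(1)$, and $g=\mu-u$ varies by $o(1)$ per unit of $\tau$. The reference equation now reads
$$d\big[(2-k'-u)u\big]=-u\,d\tau+k'dg.$$
By (8), $u=o(1)$. So $\mu$ varies by $o(1)$ per unit of $\tau$, contradicting equality in (6).

Thus (6) holds forever, and the classification above gives $\mathbb E|x+1+\rho|=O(\rho^{4\nu})$. This proves Theorem 1(a). ∎

### B. From rare escapes to a collective spike

From now on $\lambda>1$. We first show that a barrier survives while the mean field rises at speed at most $1/2$, which is the largest slope of $x^0$. Put $\chi=(1-k/2)/4$ and $\eta_1=\chi^2/5$.

**Lemma 6.** *There is no attempt at time $t$ if, for all $t-\rho\le s\le s'\le t$,*
$$m(s')-m(s)\le\tfrac12(s'-s)+\eta_1\rho\tag{10}$$
*and $B_{s'}-B_s\le\eta_1\rho^2$.*

*Proof.* An attempting unit is in the lower state throughout this window. On any subinterval where $\zeta\le\chi^2\rho^2$, (4) gives
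$$\zeta_{s'}-\zeta_s\ge2\chi\rho(s'-s)-4\eta_1\rho^2.$$
Start from the last visit to $\chi^2\rho^2$, if there is one. Otherwise start from a good time in $[t-\rho,t-\rho/2]$, where $\zeta\ge-2\rho^4$. Either way $\zeta_t>0$. ∎

Divide time into blocks of length $\rho$. Call a block *calm* if $B$ oscillates on it by at most $\eta_1\rho^2/2$. This fails with probability at most $Ce^{-c/\theta}\le\rho^\beta$, for some fixed $\beta\in(0,1/20]$. Choose a new $\nu>0$ with $20\nu<\beta$ and $6\nu<1-1/\lambda$. Set
$$\ell_1=\rho^{1-\nu},\qquad \ell_2=\rho^{1-2\nu},\qquad w=\rho^{1-3\nu},\qquad A=\rho^{1-5\nu}.$$
Here $w$ will bound the time needed for ignition, and $A$ is a fraction of units sufficient to cause it.

**Lemma 7 (ignition).** *Suppose that at a deterministic time $t_a\ge0$, with probability $1-o(\rho)$, the unit is in the lower state with $\zeta\le C\ell_2^2$ and $-1-C\ell_2\le x\le-1$. Then there is a deterministic $t_b\in[t_a+\rho^3,t_a+w]$ such that:*

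*(i) a firing in $[t_a,t_b-\rho]$ has probability at most $A$;*

*(ii) every regular unit that obeys $N_{\rho^{0.6}}$, and is in the lower state at $t_a$ with $\zeta\le\rho^{1.1}$, fires in $[t_a,t_b-\rho^3]$.*

*Proof.* Call a unit *typical* if it satisfies the hypothesis, is regular and obeys $N_{C_1\rho}$. This has probability $1-o(\rho)$. Let $\Phi(t)$ be the probability of a firing in $[t_a,t]$. On $[t_a,t_a+w]$, a typical unit that has not yet fired satisfies, by (4),
$$\zeta_t\le C\ell_2^2-\gamma\big(m(t)-m(t_a)\big).\tag{11}$$
Let $M$ be the maximum of $m(t_a)-m$ on this interval. The level-crossing rule gives $x\ge-1-C\ell_2-\sqrt{\gamma M}$ before firing, and $x\ge1$ afterwards. Averaging gives $M\le C\ell_2+\sqrt{\gamma M}$, so $M=O(\ell_2)$. Hence
$$m(t)\ge-1-C\ell_2+2\Phi(t).\tag{12}$$

*A fraction $A$ fires.* Take a good time $t_e\in[t_a+w/3,t_a+w/2]$ and suppose $\Phi(t_e)<A$. We claim that
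$$m(t)\le m(t_e)+C\ell_2\qquad\text{for good }t\in[t_a,t_e-\rho].$$
A typical unit that has not fired by $t+2\Delta$ has $x_t\le-1+C\rho^2\le x_{t_e}+C\ell_2$, by Lemma 2(iii). For one that has fired, $z=2/3+O(w)$ gives $x_t\le2+Cw$ and $x_{t_e}\ge2-Cw$. These units contribute $O(Aw)=o(\rho)$ to the difference. The claim follows.

Fix a small $\eta_2>0$, and let $t_*$ maximize $m(t)+\eta_2t$ over the good times in $[t_a,t_e]$. By the claim, $t_*\ge t_a+w/4$. Define
$$m^+(t)=m(t_*)+\eta_2(t_*-t),\qquad \zeta^+=\zeta-\gamma(m^+-m).$$
Then $\zeta^+\le\zeta$ at good times, with equality at $t_*$. For a typical unit that has not fired by $t_*$,
$$d\zeta^+\le\big(\rho+\gamma\eta_2-S(\zeta^+)\big)dt-dB+dQ',$$
where $Q'$ has total variation $O(\rho^5)$. The unknown mean field has dropped out.

Since $\zeta^+(t_a)\le C\ell_2^2$, the proof of Lemma 3 gives $\zeta^+\le C_2\rho^2$ on $[t_a+w/8,t_*]$, with $C_2$ independent of $\eta_2$. Choose $\alpha$ with $(1+\alpha)/\lambda<1-5\nu$. Take $K,\eta$ from Lemma 5(b), and then $\eta_2<\eta/(4K)$. Apply that lemma on $[t_*-K\rho,t_*]$, where $S(\rho^2\xi)/\rho=\sqrt{\xi_+}+o(1)$.

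On an event of probability at least $3A$, a typical unfired unit would have $\zeta(t_*)\le-\eta\rho^2$. Lemma 2(i) forbids this at a good time. Thus $\Phi(t_*)\ge3A-o(\rho)$, a contradiction.

*The rest follow.* Let $t'$ be a good time at most $\rho^3$ after the first time at which $\Phi\ge A$. Since $\gamma A\gg\ell_2^2$, (11) and (12) would give $\zeta(t')<-2\rho^4$ for a typical unfired unit. So all typical units have fired, and $m(t')\ge1-o(1)$. A unit as in (ii), if still unfired, would have
$$\zeta(t')\le2\rho^{1.1}-\gamma<-2\rho^4.$$
This is again impossible. Take $t_b=t'+\rho^3$. ∎

### C. From one spike to sustained spiking

We construct the times $t_n$ inductively. Put $D_*=\rho^{\beta/2}$. Let $f_n$ be the first firing in $[t_n-D_*,t_n-\rho^3]$, or $\infty$ if there is none. The unit's *lead* is $D_n=t_n-f_n$. We also construct events $\mathcal M_n\subset\{f_n<\infty\}$, determined by the history up to $f_n$. Their units are called *members*. The induction hypothesis is
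$$\mathbb P(\mathcal M_n^c)\le\rho^2,\qquad \mathbb P(\mathcal M_n,\ D_n>\rho)\le2A,\qquad \mathbb E[e^{D_n/w};\mathcal M_n]\le3.\tag{13}$$
Lemma 7 with $t_a=0$ gives (13) for $t_1=t_b$ and $\mathcal M_1=\{f_1<\infty\}$.

Assume (13), shift time and the grid of blocks so that $t_n=0$, and put $t_a=3-\ell_2$.

**Lemma 8 (the mean field between spikes).** *Under (13):*

*(a) $|m(t)-x^0(t)|\le C\ell_1|t-\frac12|^{-1/2}$ for $t\in[0,t_a]$ with $|t-\frac12|\ge\rho^{0.96}$.*

*(b) Inequality (10) holds on every interval of length at most $\rho$ in $[\rho,t_a]$ whose distance from $\frac12$ is at least $\rho^{0.95}$.*

*(c) $m(t)\le1+C\rho^{0.475}$ for $|t-\frac12|\le2\rho^{0.95}$.*

*(d) Members that make an attempt in $(f_n,t_a]$ have probability $o(\rho)$, and the hypothesis of Lemma 7 holds at $t_a$.*

*Proof.* Call a member *central* if $D_n\le\rho$, and *early* if $\rho<D_n\le2wL$. By (13), all other units have total probability $O(\rho^2)$.

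Assume provisionally that (10) and $|m-x^0|\le\ell_1L/2$ hold on $[1,\bar t]$, where $\bar t\le t_a$. We will improve both bounds. The argument needs neither assumption when $\bar t\le1.9$, because then $f_n+2>\bar t$. Continuity therefore extends it to $t_a$.

Apply Lemma 4 with $\ell=\ell_1$, and discard its exceptions and those of $N_{C_1\rho}$. Central units make no attempt, and their coordinate $x$ obeys the estimate in (a). Until age $3-\ell_1$, early units make no attempt and have $x_t=x^0(t)+O(\rho^{1/2})$ at the times in (a).

By Lemma 6, a later attempt of an early unit before $\bar t$ requires a block meeting $[3-3wL,3]$ that is not calm. These blocks are independent of the history up to time 0. Such units therefore have probability
$$O(A\rho^\beta wL/\rho)=o(\rho).$$
The other early units stay in $[-1-C\ell_1,-1]$ after age $3-\ell_1$, by Lemmas 3 and 2(ii). Since $A\rho^{1/2}=o(\rho)$, we obtain
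$$m(t)=\mathbb E[x_t;\ \text{central}]+\big(1-\mathbb P(\text{central})\big)x^0(t)+o(\rho).\tag{14}$$
This gives (a) up to $\bar t$.

For (b), take an interval $[s,t]$ as stated and put $S_0=|x^0(t)|-1$. By Lemma 2(ii), a central unit follows a branch whose slope as a function of $z$ is $(1+o(1))/[S_0(2+S_0)]$. The drift of $z$ is negative on the upper branch, and at most $(1+o(1))S_0$ on the lower one. It thus contributes at most $(t-s)/2+o(\rho)$ to $x_t-x_s$.

By (a), the noise and the oscillation of $\gamma m$ on $[s-\Delta,t]$ contribute
$$O\big(\rho\ell_1|t-\tfrac12|^{-1/2}/S_0\big)=o(\rho).$$
Here $S_0\ge c|t-\frac12|^{1/2}$ on the upper branch and $S_0\ge c(3-t)\ge c\ell_2$ on the lower one. Since $\dot x^0\le1/2$, (14) gives (10) with $o(\rho)$ in place of $\eta_1\rho$. Both provisional bounds are improved, which proves (a), (b) and (d).

On the interval in (c), central and early units have $z\le-2/3+C\rho^{0.95}$. They start below $1+C\rho^{0.475}$ and cannot cross that level upward. This proves (c). ∎

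Let $t_{n+1}$ be the time $t_b$ supplied by Lemma 7, and define
$$\mathcal M_{n+1}=\{f_{n+1}<\infty\}\cap\big(\mathcal M_n\cup\{f_{n+1}\ge t_a\}\big).$$
Lemmas 7(i) and 8(d) give the second inequality of (13) at stage $n+1$. We now prove the third and the first.

*Large leads shrink.* For a member, let $f'$ be its next firing after $f_n$. Put $Y=f_n+3-f'$ and $D'=t_b-f'$, so that $D'\le D_n+Y+w$. Condition on the history at $f_n$, and restrict to regular units with $f'<t_a$.

By Lemma 4, $Y>jw$ has probability at most $p(jw)$ for $w\le jw\le\rho^{1/2}$. Also $Y\le3$. The contribution of $Y>w$ to the expectation of $e^{Y/w}$ is therefore at most
$$\sum_{j\ge1}e^{j+1}p(jw)+e^{3/w}p(\rho^{1/2})=o(1).$$
By Lemmas 6 and 8(b), the event $-10w\le Y\le w$ requires one of $O(w/\rho)$ specified blocks not to be calm. Its probability is $O(\rho^{\beta-3\nu})=o(1)$. The remaining values of $Y$ contribute at most $e^{-10}$. With (13), this gives
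$$\mathbb E\big[e^{D'/w};\ \mathcal M_n,\ f'<t_a,\ \text{regular}\big]\le0.1.\tag{15}$$

Members with $f_{n+1}\ge t_a$ have lead at most $w$. The others belong to $\mathcal M_n$ and have lead at most $D'$. Irregular units contribute at most $\exp(D_*/w-\rho^{-2})=o(1)$. The new exponential moment is thus at most $e+0.1+o(1)<3$.

*Few members are lost.* A member with $f'<t_a$ remains a member unless $D'>D_*$, which is controlled by (15). A member that has not fired again by $t_a$ has $\zeta(t_a)\le C\rho^{1.2}$, by Lemmas 4 and 3 with $\ell=\rho^{0.6}$. Lemma 7(ii) then keeps it a member. The exceptions have probability $O(\exp(-\rho^{-1.1}))$. Hence
$$\mathbb P(\mathcal M_n\setminus\mathcal M_{n+1})\le e^{-D_*/w}.\tag{16}$$

*Lost units return.* We exhibit a noise event that makes a unit wait for the next collective spike, whatever its phase. Put $s_0=\frac12-\rho^{0.95}$ and $J=[s_0-\rho^{0.7},s_0]$. Let $\mathcal E$ be the event that the path
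$$B_t+3\rho^{0.7}\int_0^t\mathbf 1_J(s)\,ds$$
is calm on all the blocks covering $[0,3]$. It is independent of $\mathcal M_n$.

The set of calm paths is symmetric. The Cameron–Martin formula and Jensen's inequality therefore give
$$\mathbb P(\mathcal E)\ge(1-\rho^\beta)^{4/\rho}\exp\Big(-\frac{9\rho^{2.1}}{4T}\Big)\ge\exp(-C\rho^{\beta-1}).\tag{17}$$
On $\mathcal E$, Lemmas 6 and 8(b) exclude attempts in $[2\rho,s_0]$ and in $[\frac12+2\rho^{0.95},t_a]$.

Suppose an attempt occurs at a time $t$ between these intervals. The unit was then in the lower state throughout $J$. On $J$, while $\zeta\le2\rho^{1.4}$, equation (4) makes $\zeta$ grow at rate at least $1.5\rho^{0.7}$, up to an error $O(\rho^2)$. Starting at a good time within $\rho$ of the left end of $J$, we get $\zeta(s_0)\ge\rho^{1.4}$.

On the other hand, $\zeta_t\le0$ and (3) imply $\zeta\le C\rho^{0.95}$ on $[s_0,t]$. Thus $\int_{s_0}^tS\,ds\le C\rho^{1.425}$. Lemma 8(a,c) gives $\gamma(m(t)-m(s_0))\le C\rho^{1.475}$, and the noise increment is $O(\rho^{1.95})$. So (4) gives $\zeta_t>0$, a contradiction.

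On $\mathcal E$, then, there is no firing in $[3\rho,t_a]$. Outside events of probability $O(\exp(-\rho^{-1.1}))$, it follows that $\zeta(t_a)\le C\rho^{1.2}$:

- If the last firing lies in $[-1,3\rho]$, apply Lemmas 4 and 3 with $\ell=\rho^{0.6}$.
- Otherwise the unit is in the lower state on $[0,t_a]$, and $|z|\le0.9$ gives $R(\zeta_0)<2.85$. Apply Lemma 3 on $[0,2.9]$ with $h=6$ and $\ell=\rho^{1/3}$, and then on $[2.9,t_a]$ with $\ell=\rho^{0.6}$.

By Lemma 7(ii), the unit becomes a member. Together with (16), this yields
$$\mathbb P(\mathcal M_{n+1}^c)\le\big(1-\mathbb P(\mathcal E)\big)\rho^2+2e^{-D_*/w}.$$
Now $D_*/w=\rho^{\beta/2+3\nu-1}\gg\rho^{\beta-1}$. By (17), the last term is smaller than $\rho^2\,\mathbb P(\mathcal E)$. This closes the induction.

In summary, (13) holds for every $n$, with $t_1\le w$ and $t_{n+1}-t_n=3+O(w)$. In each cycle the central units have probability $1-o(1)$ and follow $x^0$ by Lemma 4. This proves Theorem 1(b). ∎

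## IV. Cumulant closures: the missing transition

The closure of order $r\ge2$ keeps the equations for the joint cumulants of $(x,y)$ up to order $r$ and sets all higher cumulants to zero. The case $r=2$ is the Gaussian system of [3]. We return to the original variables of (1).

**Theorem 2.** *Assume (2) and fix $r\ge2$. There are $c_r,C_r>0$, depending also on $\kappa$, such that for small $\delta$ and $T\le c_r\delta^3$ the closure of order $r$, started at rest, satisfies*
$$\sup_{t\ge0}|m(t)+a|\le C_rT/\delta^2.$$

*Proof.* Put $u=(x+a)/\delta$, $v=(y-y(0))/\delta^2$, $\tau=t/\delta$, $\hat\epsilon=\epsilon/\delta^2$ and $\hat\theta=T/\delta^3$. Then
$$\hat\epsilon u'=-v-(2+\delta)u+au^2-\tfrac\delta3u^3+\tfrac\gamma\delta(\mathbb Eu-u),\qquad dv=u\,d\tau-\sqrt{2\hat\theta}\,dW.$$
Let $c_{ij}$ be the joint cumulant of $i$ copies of $u$ and $j$ copies of $v$, and let $\mathbf c$ collect those retained. For $|\mathbf c|\le1$, the closed equations have the form
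$$\begin{aligned}\hat\epsilon c_{ij}'&=i\big[-G_{i+j}c_{ij}-c_{i-1,j+1}+ac_{i+1,j}-\tfrac\delta3c_{i+2,j}\big]+O(|\mathbf c|^2+\hat\epsilon|\mathbf c|),\quad i\ge1,\\ c_{0j}'&=jc_{1,j-1}+2\hat\theta\,\mathbf 1_{j=2}.\end{aligned}$$
Here $G_1=2+\delta$, and $G_l=2+\delta+\gamma/\delta$ for $l\ge2$.

Collect the cumulants with $i\ge1$ in $\mathbf p$ and the others in $\mathbf s$. Write the displayed linear parts as $\mathsf A\mathbf p+\mathsf B\mathbf s$ and $\mathsf C\mathbf p$. Order the variables by decreasing total order, and then by increasing $i$. The matrices $\mathsf A$ and $\mathsf A_0=-\mathsf C\mathsf A^{-1}\mathsf B$ are then triangular, with diagonal entries $-iG_{i+j}$ and $-j/G_j$. Their exponentials decay uniformly in the limit (2).

For $\tilde{\mathbf p}=\mathbf p+\mathsf A^{-1}\mathsf B\mathbf s$ we obtain
$$\hat\epsilon\tilde{\mathbf p}'=\mathsf A\tilde{\mathbf p}+O(|\mathbf c|^2+\hat\epsilon|\mathbf c|+\hat\epsilon\hat\theta),\qquad \mathbf s'=\mathsf A_0\mathbf s+O(|\tilde{\mathbf p}|+\hat\theta).$$
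By variation of constants, the running maximum $M$ of $|\mathbf c|$ obeys $M\le C(M^2+\hat\epsilon M+\hat\theta)$ while $M\le1$. It starts at zero. For small $\hat\theta$ and $\hat\epsilon$, continuity gives $M\le2C\hat\theta$ forever. Finally, $m+a=\delta c_{10}$. ∎

Since $T_c=o(\delta^3)$, the two theorems apply together. At $T=\lambda T_c$ with any fixed $\lambda>1$ and small $\delta$, the ensemble spikes forever, while the closure of a given order never leaves a small neighborhood of rest.

## V. Discussion and Conclusions

In the limit (2), collective spiking from rest is ignited by barrier crossings, and the closures miss it. For the Gaussian closure, the quadratic equation for the Hopf point in [3] gives $T_H\sim2\delta(\delta+\gamma/2)^2$. Hence
$$\frac{T_H}{T_c}\sim\frac{12}{2+\kappa}\ln\frac1\delta.$$
Theorem 2 shows that adding a fixed number of cumulants cannot remove the logarithm.

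For $a=1.05$ and $\gamma=0.1$, our formula gives $T_c\approx1.1\times10^{-4}$, of the same order as the simulated onset in [3]. This comparison is only indicative, since those simulations used $\epsilon=0.01$, far outside (2).

The exponent 100 in (2) has not been optimized. We expect the same threshold whenever $\epsilon=o(\delta^2)$, and a different barrier when $\epsilon$ is of order $\delta^2$, but have proved neither. Our results concern the infinite ensemble started at rest. They do not exclude other oscillating states below $T_c$, and they do not assert convergence to an exactly periodic law above it. The case $T/T_c\to1$ also remains open, since it requires the prefactor of the escape rate.

## References

1. A. S. Pikovsky and J. Kurths, Phys. Rev. Lett. **78**, 775 (1997).
2. B. Lindner, J. García-Ojalvo, A. Neiman and L. Schimansky-Geier, Phys. Rep. **392**, 321 (2004).
3. M. Zaks, X. Sailer, L. Schimansky-Geier and A. Neiman, Chaos **15**, 026117 (2005); arXiv:cond-mat/0501144.
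4. M. Scheutzow, Stochastic Process. Appl. **20**, 323 (1985).
5. G. Giacomin, K. Pakdaman, X. Pellegrin and C. Poquet, SIAM J. Math. Anal. **44**, 4165 (2012).
6. J. Touboul, G. Hermann and O. Faugeras, SIAM J. Appl. Dyn. Syst. **11**, 49 (2012).
7. E. Luçon and C. Poquet, Commun. Math. Phys. **373**, 907 (2020); arXiv:1802.06410.
8. E. Luçon and C. Poquet, Ann. Appl. Probab. **31**, 561 (2021); arXiv:1811.00305.
9. S. Mischler, C. Quiñinao and J. Touboul, Commun. Math. Phys. **342**, 1001 (2016).
10. C. J. Tessone, A. Scirè, R. Toral and P. Colet, arXiv:cond-mat/0505465.
11. J. D. Touboul, C. Piette, L. Venance and G. B. Ermentrout, Phys. Rev. X **10**, 011073 (2020); arXiv:1905.01342.
12. F. Delarue, J. Inglis, S. Rubenthaler and E. Tanré, Stochastic Process. Appl. **125**, 2451 (2015).
13. B. Lindner and L. Schimansky-Geier, Phys. Rev. E **60**, 7270 (1999).
14. C. B. Muratov, E. Vanden-Eijnden and W. E, Physica D **210**, 227 (2005).
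15. G. dos Reis, W. Salkeld and J. Tugaut, Ann. Appl. Probab. **29**, 1487 (2019).
16. A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed. (Springer, 1998), Sec. 5.2.
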